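# Exact renormalization of calibration uncertainty: Counting the running couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration-uncertainty renormalized estimator (CURE) approximates the posterior mean of a signal by integrating differential equations in a pseudo-time, the accumulated calibration variance. We ask how many equations it takes to follow the true posterior mean. For the finite-dimensional bilinear Gaussian model behind CURE, let $\mu$ be the generic number of complex fixed points of classical self-calibration. We prove that $\mu-1$ equations suffice for all data and Gaussian priors. For every instrument and almost all data and priors, no smaller system with elementary right-hand sides and read-out reproduces even one pixel of the mean on any pseudo-time interval. For a scan of $p$ pixels with uncorrelated noise, $\mu-1$ equals $4p$ for one unknown gain and $5^p-1$ for one gain per pixel. The number $5^p-1$ is also minimal for the stationary priors of the original CURE example, for almost all correlation lengths and data. The bounds concern exact flows, not approximate ones.

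## I. INTRODUCTION

### A. Motivation

An uncertain instrument response makes the posterior of a Gaussian signal non-Gaussian. Dorn et al. [1], building on Ref. [2], treat this by switching on the calibration variance gradually. Their estimator, CURE, absorbs each increment into an information source and a propagator. For $p$ pixels this gives a closed flow of $p(p+3)/2$ running couplings.

CURE drops the non-Gaussian couplings generated along the way. Would finitely many couplings make the flow exact, and if so, how many? We find the answer in the method that CURE was designed to replace. For almost all data and priors, the smallest exact elementary flow has one coupling for each complex fixed point of classical self-calibration (selfcal), minus one.

That some finite system exists is to be expected. The holonomic gradient method evaluates statistical integrals through linear differential systems [3] and has been applied to Bayesian filtering [4]. Critical points count the master integrals of perturbative [5] and lattice field theory [6, 7], and Sabbah [8] proved such a count for tame polynomials. For our question these are only upper bounds. The physical integrals can obey additional linear relations, as in the examples of Ref. [7]. They can also obey nonlinear ones: for independent pixels we will meet $5^p$ fixed points but a flow with $4p$ couplings.

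Our main contribution is the matching lower bound against nonlinear flows. It rests on showing that a differential Galois group contains $\mathrm{SL}_\mu$. Results of this type are known for one-dimensional exponential integrals [9, 10], and we borrow from Katz [9] the use of distinct eigenvalue differences. We also use his intrinsic Lie algebra [11], the incidence argument of Harris [12], and the differential forms of Ax and Rosenlicht [13, 14]. Jaoui and Kirby [15] have combined such forms with Galois theory to prove independence results for classical special functions.

### B. Structure of the work

Sec. II fixes the model, defines exact flows, and states the tools we quote. Sec. III proves the count for arbitrary instruments. In Sec. IV we evaluate it, write down an exact flow, and treat the example of Ref. [1]. Sec. V concludes. Three supporting proofs are placed in the appendices.

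## II. CALIBRATION FLOWS

### A. Data model & pseudo-time

As in Ref. [1], the data are

$$d=R^\gamma s+n,\qquad R^\gamma=R^0+\sum_{a=1}^k\gamma_aR^a,\tag{1}$$

with $d\in\mathbb R^\ell$, signal $s\in\mathbb R^p$, calibration $\gamma\in\mathbb R^k$, and centered Gaussian noise of covariance $N$. We call $(R^0,\dots,R^k,N)$ the *instrument* and assume $R^a\neq0$ for some $a\ge1$.

At pseudo-time $t>0$, signal and calibration are independent Gaussians with means $s_0,\gamma_0$ and covariances $S,t\Gamma$. All covariances are positive definite. With $P=S^{-1}$, $Q=\Gamma^{-1}$ and $x=(s,\gamma)$, the joint Hamiltonian is

$$\begin{aligned}H_t(x)&=U+\tfrac12(s-s_0)^TP(s-s_0)+q/t,\\ U&=\tfrac12(d-R^\gamma s)^TN^{-1}(d-R^\gamma s),\\ q&=\tfrac12(\gamma-\gamma_0)^TQ(\gamma-\gamma_0).\end{aligned}\tag{2}$$

Marginalizing $\gamma$ gives the likelihood covariance $N+t\sum_{ab}\Gamma_{ab}R^ass^TR^{bT}$, from which CURE is derived.

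For a polynomial $f(x)$ let $I[f]=\int fe^{-H_t}dx$ and $\langle f\rangle=I[f]/I[1]$. The posterior mean is $m(t)=\langle s\rangle$.

Let $\Lambda_f(\gamma)=\int fe^{-H_t+q/t}ds$. All derivatives of $\Lambda_f$ grow at most polynomially. Therefore $|2\pi t\Gamma|^{-1/2}I[f]$ is smooth on $t\geq0$, with Taylor coefficients

$$c_j=\frac1{2^jj!}\Big(\sum_{ab}\Gamma_{ab}\partial_a\partial_b\Big)^j\Lambda_f(\gamma_0).\tag{3}$$

We call $\hat I[f]=t^{k/2}\sum_jc_jt^j$ the *perturbation series*. These series obey every homogeneous linear differential relation over $\mathbb C(t)$ that the integrals obey.

### B. Selfcal fixed points & exact flows

Classical selfcal alternately solves $\nabla_sH_t=0$ and $\nabla_\gamma H_t=0$. By its *fixed points* we mean all solutions $x\in\mathbb C^{p+k}$ of $\nabla H_t=0$. Outside a proper algebraic subset of data, priors and $t$, their number has a constant value $\mu$, which depends only on the instrument. Sec. III A shows that $\mu$ is finite.

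An *exact flow with $\nu$ couplings* for the pixel $m_i$ is a system

$$\dot u=\Phi(t,u),\qquad m_i(t)=\Psi(t,u(t)),\tag{4}$$

satisfied by analytic functions $u_1,\dots,u_\nu$ on some open interval of positive $t$, with $\Phi$ and $\Psi$ elementary. Precisely, we require a field $E$ of meromorphic germs that contains $m_i$ and all $\dot u_j$, and that arises from $\mathbb C(t,u)$ in finitely many steps. Each step adjoins an algebraic element, or an exponential or logarithm of an element already present.

The couplings need not be moments. Their initial values and all constants in $\Phi,\Psi$ may depend arbitrarily on the data and priors. The CURE equations and their read-out are rational, so they have the admitted form.

### C. Two tools

*Integration by parts.* A complex polynomial $H$ is *tame* if $|\nabla H|$ is bounded away from zero outside a compact set [16]. In that case

$$\mathcal B=\mathbb C[\hbar,x]\Big/\sum_j(\hbar\partial_j-\partial_jH)\,\mathbb C[\hbar,x]\tag{5}$$

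is a free $\mathbb C[\hbar]$-module, whose rank is the number of critical points with multiplicity [8, 17]. (The references use the image of $\mathcal B$ in $\mathcal B[\hbar^{-1}]$. This equals $\mathcal B$ because the $\partial_jH$ form a regular sequence.) The statement descends to any subfield of $\mathbb C$ containing the coefficients of $H$.

*Differential Galois theory* [18]. Let $Y$ be a fundamental matrix of a linear system over $\mathbb C(t)$, with solution space $V$. The field $L=\mathbb C(t)(Y)$ is unique up to differential isomorphism. Its differential automorphisms over $\mathbb C(t)$ form an algebraic group $G\subset\mathrm{GL}(V)$. Intermediate differential fields correspond bijectively to closed subgroups $G'$ and have transcendence degree $\dim G-\dim G'$ over $\mathbb C(t)$. A finite extension of the base field leaves the identity component of a Galois group unchanged.

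## III. THE NUMBER OF COUPLINGS

**Theorem 1.** *Fix any instrument.*

*(a) For all data and priors there is an exact flow with at most $\mu-1$ couplings. It is quadratic in the couplings, and every posterior moment is affine in them. All coefficients are rational in $t$, and the equations hold for all $t>0$ away from their poles.*

*(b) For Lebesgue almost all $(d,s_0,S,\gamma_0,\Gamma)$ and each pixel $i$, every exact flow for $m_i$ has at least $\mu-1$ couplings.*

### A. Closing the flow

Let $K_0$ be the field generated over $\mathbb Q$ by the entries of the instrument. Call $\theta=(d,s_0,P,\gamma_0,Q)$ *generic* if its free entries are algebraically independent over $K_0$. Almost every $\theta$ is generic.

For generic $\theta$ put $K=K_0(\theta)$, $\kappa=K_0(d,t)$ and $\tilde Q=Q/t$. The fixed point equations read

$$Ps+\nabla_sU=\xi,\qquad\tilde Q\gamma+\nabla_\gamma U=\eta,\tag{6}$$

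where $\xi=Ps_0$ and $\eta=\tilde Q\gamma_0$. The free entries of $P,\tilde Q,\xi,\eta$ are algebraically independent over $\kappa$ and generate $K(t)$.

The Jacobian determinant of the left-hand sides is nonzero, since its top-degree part in $P,\tilde Q$ is $\det P\det\tilde Q$. Hence each coordinate of $x$ satisfies a nontrivial equation whose coefficients are polynomials, over $\kappa(P,\tilde Q)$, in these left-hand sides. Give $t$ a positive value transcendental over $K$. The leading coefficients do not vanish at $(\xi,\eta)$, so $x$ is bounded wherever $\nabla H_t$ is small. Thus $H_t$ is tame and $\mu$ is finite.

At a fixed point, $(P,\tilde Q,x)$ generate over $\kappa$ a field containing $\xi,\eta$. Counting transcendence degrees shows that they are algebraically independent. In particular, all fixed points are nondegenerate.

By Eq. (5) at $\hbar=1$, any $\mu+1$ monomials $f_j$ are linearly dependent over $K(t)$ modulo integration by parts. Clearing denominators gives

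$$\sum_j a_j(\theta,t)\,I[f_j]=0,$$

with real polynomials $a_j$, not all zero. This holds for every admissible $\theta$, because it comes from a polynomial identity. If all $a_j(\theta,\cdot)$ vanish at some $\theta$, approach it through generic points, normalize the coefficient vector, and pass to a convergent subsequence. This gives a nontrivial relation there too.

The integrals therefore always span a space of dimension at most $\mu$ over $\mathbb R(t)$. It is closed under differentiation, since $\dot I[f]=I[qf]/t^2$. A basis $y_j=I[f_j]$ with $f_0=1$ obeys a linear system $\dot y=A(t)y$. The ratios $z_j=y_j/y_0$ then obey

$$\dot z_j=\sum_lA_{jl}z_l-z_j\sum_lA_{0l}z_l,\qquad z_0=1.\tag{7}$$

This proves Theorem 1(a).

### B. A criterion for minimality

In this subsection the integrals carry the weight $e^{-H_t/\hbar}$. Sec. III C shows that this costs no generality.

**Proposition 2.** *Let $K\subset\mathbb R$ be a finitely generated field containing all parameters, and let $\hbar>0$ be transcendental over $K$. Assume:*

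*(T) $H_t$ is tame for some real $t$ transcendental over $K$.*

*(D) Its $\mu\geq2$ fixed points over $\overline{K(t)}$ are nondegenerate and are permuted doubly transitively by $\mathrm{Gal}(\overline{K(t)}/K(t))$. Neither $q$ nor $s_i$ is constant on them.*

*(S) Some perturbation series $\hat I[f]$ diverges.*

*Then every exact flow for $m_i$ has at least $\mu-1$ couplings.*

#### 1. The classical limit

Choose a monomial basis $f_0=1,f_1=s_i,\dots,f_{\mu-1}$ of $K(t)[x]/(\nabla H_t)$. Let $\mathcal O\subset K(t,\hbar)$ be the ring of rational functions regular at $\hbar=0$. By (T) and Nakayama's lemma, the $f_j$ are a basis of the module (5) over $\mathcal O$. Expanding $qf_j$ in this basis gives, for $y_j=I[f_j]$,

$$\hbar t^2\dot y=Cy,\qquad C\in\mathrm{Mat}_\mu(\mathcal O).\tag{8}$$

At $\hbar=0$ the matrix becomes $C_0$, the matrix of multiplication by $q$. Each fixed point $x$ supplies an eigenvector $(f_j(x))_j$ with eigenvalue $q(x)$. These vectors form a basis. Denote the eigenvalues by $q_1,\dots,q_\mu$.

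Double transitivity makes the representation $\{c\in\mathbb Q^\mu:\sum c_j=0\}$ irreducible. Its vectors with $\sum c_jq_j=0$ form a proper subrepresentation, which must be zero. Consequently,

$$\text{the differences }q_j-q_l\ (j\ne l)\text{ are nonzero and pairwise distinct.}\tag{9}$$

#### 2. The Galois group

Let $Y,V,L,G$ belong to Eq. (8). We take germs at a regular point in the interval of the given flow. Write the Lie algebra $\mathfrak g$ of $G$ in the basis $Y$, and put

$$\mathfrak a=Y(\mathfrak g\otimes L)Y^{-1}.$$

This space is stable under $X\mapsto\hbar t^2\dot X-[C,X]$.

It is also stable under every differential automorphism of $L$ fixing $K(t,\hbar)$, since such an automorphism preserves $V$ and normalizes $G$. These automorphisms include $G$. By uniqueness of $L$, they also include an extension of each element of $\mathrm{Aut}(\mathbb C/K(\hbar))$. Their fixed field is therefore $K(t,\hbar)$, and the reduced echelon basis of $\mathfrak a$ has entries in this field.

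Let $\mathfrak h=\mathfrak a\cap\mathrm{Mat}_\mu(\mathcal O)$, a saturated submodule of rank $\dim\mathfrak g$. Let $\mathfrak h_0$ be its reduction at $\hbar=0$, with scalars extended to $\overline{K(t)}$. It is stable under $[C_0,\cdot\,]$ and under the Galois group in (D).

Work in the eigenbasis of $C_0$. By (9), $\mathfrak h_0$ is spanned by diagonal matrices and by some off-diagonal matrix units. By double transitivity it contains either none of these units or all of them.

Suppose it contains none. Then it has no nonzero nilpotent element. The nilpotent lines of $\mathfrak h$ form a projective scheme over the local ring $\mathcal O$ with empty special fiber, so this scheme is empty. Thus $\mathfrak g$ has no nonzero nilpotent element, and $G^0$ is a torus. It follows that Eq. (8) can be diagonalized over a finite extension of $\mathbb C(t)$.

Embed this extension in the convergent Puiseux series at $t=0$. The formal solution $(\hat I[f_j])_j$ then transforms into formal Puiseux solutions of scalar equations $\dot w=aw$, with $a$ convergent. If $w\ne0$, then $a=\dot w/w$ has a pole of order at most one, and integration shows that $w$ converges. So all $\hat I[f_j]$ converge, and with them all $\hat I[f]$. This contradicts (S).

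Hence $\mathfrak h_0$ contains all off-diagonal units. Their commutators, and the commutators of those with the units, span $\mathfrak{sl}_\mu$. Therefore $\dim[\mathfrak g,\mathfrak g]\geq\mu^2-1$, which gives

$$G\supset\mathrm{SL}(V).\tag{10}$$

#### 3. One pixel generates all couplings

Let $F=\mathbb C(t)(z_1,\dots,z_{\mu-1})$ with $z_j=y_j/y_0$. By Eq. (7), $F$ is a differential field. Proportional nonzero solutions of Eq. (8) have a constant ratio, so the subgroup corresponding to $F$ is the stabilizer $G_y$ of the line $\mathbb Cy$.

By Eq. (10), $G$ acts doubly transitively on the lines of $V$. Hence $G_y$ has codimension $\mu-1$, and the $z_j$ are algebraically independent over $\mathbb C(t)$. Moreover, $G_y$ is a maximal subgroup, so no differential field lies strictly between $\mathbb C(t)$ and $F$. The function $m_i=z_1$ and its derivatives therefore generate $F$.

The field $E$ of an exact flow is closed under $d/dt$, by induction along its construction. Since it contains $m_i$, it contains $F$.

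#### 4. Exponentials and logarithms do not help

On the space $\Omega$ of differentials of $E$ over $\mathbb C(t)$, define

$$\mathcal L(a\,\mathrm db)=\dot a\,\mathrm db+a\,\mathrm d\dot b.$$

Each exponential or logarithmic step in the construction of $E$ provides a pair $b=e^a$. The form $\mathrm db/b-\mathrm da$ is closed and annihilated by $\mathcal L$. Let $W$ be the $E$-span of these forms. The $\mathrm du_j$ span $\Omega/W$, so $\dim\Omega/W\le\nu$.

The span $W'$ of the $\mathrm dz_j$ is $\mathcal L$-stable and has dimension $\mu-1$. It remains to prove $W\cap W'=0$.

Suppose otherwise. Choose a basis $\omega_l$ of $W$ among its generating forms. Take a nonzero $\omega=\sum c_l\omega_l\in W\cap W'$ with the fewest terms, scaled so that one coefficient is $1$. Then $\mathcal L\omega=\sum\dot c_l\omega_l$ has fewer terms and must vanish. The $c_l$ are thus constants, and $\omega$ is closed.

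Write $\omega=\sum a_j\,\mathrm dz_j$ and extend $z$ to a transcendence basis of $E$ over $\mathbb C(t)$. Closedness says that the $a_j$ have zero derivatives in the added variables. They are therefore algebraic over $F$.

For any solution $\tilde y\in V$, the vector $(\tilde y_j-z_j\tilde y_0)/y_0$ solves the linearization of Eq. (7). The identity $\mathcal L\omega=0$ says that $(a_j)$ solves the adjoint equation. Hence

$$\phi(\tilde y)=\sum_ja_j\,\frac{\tilde y_j-z_j\tilde y_0}{y_0}\tag{11}$$

is constant. It is a nonzero linear functional on $V$ with $\phi(y)=0$. Choose $\tilde y$ with $\phi(\tilde y)=1$.

The map sending $y$ to $2y$ and $\tilde y$ to $\tilde y/2$, and fixing a complement, lies in the identity component of $G_y$. It therefore extends to an automorphism of $L(a_1,\dots,a_{\mu-1})$ that fixes $F$ and all $a_j$. Applying it to Eq. (11) gives $1=1/4$. This contradiction proves Proposition 2. ∎

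### C. Generic priors

We now prove Theorem 1(b), for which we may assume $\mu\geq2$. The parameter $\hbar$ comes from the identity

$$H_t(s,\gamma;d,s_0)=h^{-2}H_{t/h^2}(hs,\gamma;hd,hs_0).\tag{12}$$

Take $\theta$ generic, $h>0$ transcendental over $K_0(\theta)$, and $\hbar=h^2$. The rescaled parameters are again generic, and $\hbar$ is transcendental over the field they generate. Rescaling $s$ and $t$ changes neither the number of couplings nor the divergence of a series.

Condition (T) was shown in Sec. III A. App. A proves (S) for almost every $\theta$. We check (D).

At each fixed point $(P,\tilde Q,x)$ are algebraically independent, so both diagonal blocks of the Hessian are invertible. Since $H_t$ is quadratic in $s$ and in $\gamma$ separately, either half of a fixed point determines the other. Distinct fixed points $x,x'$ therefore have $s\ne s'$ and $\gamma\ne\gamma'$.

Let $\mathcal X$ be the $\kappa$-variety of tuples $(P,\tilde Q,\xi,\eta,x,x')$ such that $x$ and $x'$ solve Eq. (6), with $s\ne s'$ and $\gamma\ne\gamma'$. Given $x,x'$, the equations prescribe $P(s-s')$ and $\tilde Q(\gamma-\gamma')$, and then determine $\xi,\eta$. These are $p+k$ independent linear conditions on the symmetric matrices $P,\tilde Q$.

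Thus $\mathcal X$ is an affine bundle over an open set of pairs $(x,x')$. It is irreducible, and its dimension equals the transcendence degree of $K(t)$ over $\kappa$. Every ordered pair of distinct fixed points consequently gives a generic point of $\mathcal X$. Any two such pairs are conjugate over $K(t)$, which is double transitivity.

It also follows that the coordinates of $x,x'$ are algebraically independent over $\kappa$. Hence $s_i\ne s_i'$, and

$$q(\gamma)-q(\gamma')=-\frac t2(\gamma-\gamma')^T\big[\nabla_\gamma U(x)+\nabla_\gamma U(x')\big]\ne0.$$

Indeed, the right side is a nonzero polynomial, as one sees by setting $s'=0$ and using $R^a\ne0$. Proposition 2 applies, and Theorem 1 is proved. ∎

## IV. EXAMPLES

### A. Setup & results

A *scan* is an instrument with diagonal $N$ and

$$d_i=g_is_i+n_i,\qquad g_i=1+\beta_i^T\gamma,\qquad i=1,\dots,p.\tag{13}$$

The vector $\beta_i\in\mathbb R^k$ lists the values of the gain modes at pixel $i$. Rescaling $s_i$ and $d_i$ lets us take $N=1$. App. B proves the following counts, whose consequences are listed in Tab. I.

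**Proposition 3.** *(a) Every instrument has $\mu\le\sum_j4^j\binom pj\binom kj$. Equality holds for generic instruments with $\ell\ge p+k-1$.*

*(b) Every scan has $\mu=\sum_J4^{|J|}$, summed over all sets $J$ of pixels, including the empty set, for which $(\beta_i)_{i\in J}$ is linearly independent.*

**Table I.** Minimal size of an exact flow for a scan, for almost all data and priors.

| Gain model | Couplings | $p=80$ |
|---|---|---|
| One global gain | $4p$ | $320$ |
| $k$ modes in general position | $\sum_{j=1}^k4^j\binom pj$ | $50\,880$ for $k=2$ |
| One gain per pixel | $5^p-1$ | $\approx8.3\times10^{55}$ |
| CURE (approximate), for comparison | $p(p+3)/2$ | $3320$ |

#### 1. One global gain

We write down an exact flow for $s_0=0$ and $\gamma_0=0$. Absorb $\Gamma$ into $t$ and rotate so that $P=\mathrm{diag}(\alpha_i)$. With $g=1+\gamma$ and $w_i=(\alpha_i+g^2)^{-1}$, the posterior of $\gamma$ is proportional to

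$$e^{-\gamma^2/2t}\prod_iw_i^{1/2}e^{-\alpha_id_i^2w_i/2}.$$

Take as couplings $a_i=\langle w_i\rangle$, $b_i=\langle gw_i\rangle$, $c_i=\langle w_i^2\rangle$ and $e_i=\langle gw_i^2\rangle$. Then $m_i=d_ib_i$. Integration by parts expresses $\bar\gamma=\langle\gamma\rangle$ and $v=\langle\gamma^2\rangle$ as

$$\begin{aligned}\bar\gamma&=t\sum_i(\alpha_id_i^2e_i-b_i),\\ v&=t\Big[1-p+\sum_i\alpha_i\big(a_i+d_i^2(a_i-\alpha_ic_i)\big)\Big]-\bar\gamma.\end{aligned}$$

Using $2t^2\partial_t\langle f\rangle=\langle\gamma^2f\rangle-v\langle f\rangle$ and $g^2w_i=1-\alpha_iw_i$, we obtain the closed system

$$\begin{aligned}2t^2\dot a_i&=(1-\alpha_i-v)a_i-2b_i+1,\\2t^2\dot b_i&=(1-\alpha_i-v)b_i+2\alpha_ia_i+\bar\gamma-1,\\2t^2\dot c_i&=(1-\alpha_i-v)c_i-2e_i+a_i,\\2t^2\dot e_i&=(1-\alpha_i-v)e_i+2\alpha_ic_i+b_i-2a_i.\end{aligned}\tag{14}$$

For $p\ge6$ this exact flow has fewer couplings than CURE.

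#### 2. One gain per pixel

The example of Ref. [1] has $g_i=1+\gamma_i$, zero signal mean and stationary covariances. Such priors form a null set, so Theorem 1(b) does not cover them. App. C proves the following result, which does.

**Theorem 4.** *Consider the scan with one gain per pixel and $s_0=0$. Let $P,Q,\gamma_0$ be rational functions of $\epsilon$ without poles on $[0,\epsilon_1)$, with $P,Q$ positive definite there. Assume that, at $\epsilon=0$,*

*(i) $P$ and $Q$ are diagonal and no entry of $1+\gamma_0$ vanishes;*

*(ii) the graph that joins $i\ne j$ whenever $\partial_\epsilon P_{ij}\neq0$ or $\partial_\epsilon Q_{ij}\neq0$ is connected.*

*Then, for almost all $(\epsilon,d)$, the smallest exact flow for any one pixel has exactly $5^p-1$ couplings.*

To apply this to Ref. [1], multiply both correlation lengths by $\sqrt\epsilon$ at fixed spectral amplitudes. Then $P\propto(1+\epsilon\mathcal K/k_s^2)^2$, where $\mathcal K$ multiplies each Fourier mode by its squared wave number, and $Q$ has the same form. The kernel of $\mathcal K$ consists of the constants. Its graph is thus connected, since the indicator of any component would lie in the kernel.

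The absolute calibration measurements of Ref. [1] add a diagonal matrix to $Q$ and make $\gamma_0$ rational in $\epsilon$. Condition (i) holds for almost all their outcomes. For almost all correlation lengths and data, the 80-pixel example therefore needs exactly $5^{80}-1$ couplings.

### B. Discussion

At $\epsilon=0$ the pixels are independent and each has $\mu=5$. Four couplings then suffice for one pixel, and $4p$ for the whole map. Correlations leave the number of fixed points unchanged, but for almost every $\epsilon$, however small, a single pixel requires all $5^p-1$ couplings. This is why counting master integrals alone cannot give the lower bound.

Since $p(p+3)/2<5^p-1$, no elementary change of the CURE right-hand sides can make that flow exact in the setting of Theorem 4. This includes adding finitely many diagrams, or resumming infinitely many in elementary closed form. For a fixed number $k$ of calibration parameters, on the other hand, Proposition 3(a) gives exact flows of size $O(p^k)$.

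The results have three limitations. First, the lower bounds concern exactness on a pseudo-time interval. They say nothing about approximation errors, and so do not conflict with the accuracy reported in Ref. [1]. Second, they hold almost everywhere and do not certify a prescribed numerical parameter value. Third, our exact flows can have singular coefficients, as Eq. (14) has at $t=0$. We make no claim about their initialization or numerical stability.

## V. CONCLUDING REMARKS

Renormalization of calibration uncertainty can be made exact with finitely many couplings. For almost all data and priors, the smallest elementary flow has one coupling fewer than classical selfcal has complex fixed points. The fixed points enter through the limit $\hbar\to0$, where their permutation symmetry, together with the divergence of perturbation theory, excludes every algebraic relation among the couplings. How many couplings are needed to reach a given accuracy remains open.

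## APPENDIX A: DIVERGENCE OF THE PERTURBATION SERIES

The first step follows Kowalevsky's classical example for the heat equation [19]. Note that Eq. (3) also makes sense for singular $\Gamma$.

*Rank one.* Let $\Gamma=vv^T$ and $\lambda(\tau)=\Lambda_1(\gamma_0+\tau v)$. Gaussian integration gives $\lambda^2=e^\rho/\delta$, where

$$\delta(\tau)=\det\big(P+R^{\gamma T}N^{-1}R^\gamma\big)\big|_{\gamma=\gamma_0+\tau v}$$

and $\rho$ is rational with poles only at zeros of $\delta$.

Suppose that $\delta$ is not constant and that no two of its zeros sum to zero. At a zero of least modulus, $\lambda(\tau)$ is singular, because its square has a pole or an essential singularity. The function $\lambda(-\tau)$ is regular there. The even part of $\lambda$ thus has a finite radius of convergence. Since $c_j$ is $(2j-1)!!$ times its coefficient of $\tau^{2j}$, the series $\hat I[1]$ diverges.

*Families.* Fix $d$ and $f$. Let the priors depend rationally on $\epsilon$, with no pole and with $P$ positive definite at $\epsilon=0$. We claim that divergence at $\epsilon=0$ implies divergence for almost every admissible $\epsilon$.

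By Wick's theorem, $c_j/\Lambda_1(\gamma_0)$ is a polynomial of degree $O(j)$ in $\Gamma$, $\gamma_0$, and the Wiener filter mean and covariance at $\gamma_0$. It therefore equals $\pi_j(\epsilon)/\Delta(\epsilon)^{j}$ for $j\geq1$. Here $\Delta$ is a fixed polynomial with $\Delta(0)\ne0$, and $\deg\pi_j=O(j)$.

If the series converges on a set of positive measure, then $|\pi_j|\le M^j$ for all $j\geq1$ on a bounded subset of positive measure, for some $M$. Remez's inequality [20] states that a polynomial of degree $j$, bounded by $1$ on a subset of relative measure $\sigma$ of an interval, is bounded by $(4/\sigma)^j$ on the whole interval. It gives an exponential bound on $\pi_j(0)$, and hence convergence at $\epsilon=0$. This proves the claim.

*Condition (S) for Theorem 1.* Choose $v$ with $\sum_av_aR^a\ne0$. Then $\delta$ is unbounded on the real line, so it is not constant. Shifting $\gamma_0$ along $v$ shifts all its zeros. The hypothesis on the zeros thus fails at only finitely many points of each such line.

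Apply the claim to $\Gamma=vv^T+\epsilon\Gamma_1$ with $\Gamma_1$ positive definite. Scaling $\Gamma$ only rescales $t$, so the series diverges almost everywhere on each half-line $\Gamma_1+\mathbb R_+vv^T$. Fubini's theorem gives (S) for almost every $\theta$.

*Condition (S) for Theorem 4.* At $\epsilon=0$ the integrals factorize over pixels. For one pixel, both zeros of $\delta$ have the same nonzero real part, so its series diverges.

The quotient $\hat I[(\gamma_1-\gamma_{0,1})^2]/\hat I[1]$ is $2\Gamma_{11}t^2$ times the logarithmic derivative of the first factor. It therefore diverges, and so does its numerator or its denominator. The claim gives (S) for each $d$ and almost every $\epsilon$.

## APPENDIX B: COUNTING THE FIXED POINTS

We set $t=1$, since only $Q/t$ enters.

*Proof of Proposition 3(a).* Eq. (6) consists of $p$ equations of bidegree at most $(1,2)$ in $(s,\gamma)$ and $k$ of bidegree at most $(2,1)$. Their Bézout number on $\mathbb P^p\times\mathbb P^k$ is the coefficient of $X^pZ^k$ in $(X+2Z)^p(2X+Z)^k$. This is the stated sum, and it bounds $\mu$.

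For equality we exclude solutions at infinity. Let $U_4$ be the quartic part of $U$. Such a solution is a singular point of one of the following hypersurfaces, according to whether $s$, $\gamma$, or both are infinite:

$$\begin{aligned}s^T(P+R^{\gamma T}N^{-1}R^\gamma)s&=0&&\text{in }\mathbb P^{p-1}\times\mathbb C^k,\\U_4+\tfrac12\gamma^TQ\gamma&=0&&\text{in }\mathbb C^p\times\mathbb P^{k-1},\\U_4&=0&&\text{in }\mathbb P^{p-1}\times\mathbb P^{k-1}.\end{aligned}$$

By Bertini's theorem, the first two are smooth for generic $P$ and $Q$. If $\ell\ge p+k-1$, then $\ell$ generic bilinear forms have no common zero on $\mathbb P^{p-1}\times\mathbb P^{k-1}$. The third is then smooth for generic $N$. ∎

*Proof of Proposition 3(b).* With $\lambda_i=s_i(g_is_i-d_i)$, the equations are

$$\begin{aligned}(g_i^2+P_{ii})s_i&=g_id_i+(Ps_0)_i-\sum_{j\ne i}P_{ij}s_j,\\Q(\gamma-\gamma_0)&=-\sum_i\lambda_i\beta_i.\end{aligned}\tag{B1}$$

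First take $d=s_0=0$ and $P=\mathrm{diag}(\alpha_i)$, with generic $\alpha_i>0$ and generic $\gamma_0$. On the support $J$ of $s$ we have $g_i=\pm\sqrt{-\alpha_i}$. For generic $\alpha$ this forces $(\beta_i)_{i\in J}$ to be independent.

Conversely, for such $J$ the matrix $(\beta_i^T\Gamma\beta_j)_{i,j\in J}$ is invertible. Each choice of signs then determines $\gamma$ and $\lambda_J$ uniquely. Generically $\lambda_i\ne0$ on $J$ and $g_i^2+\alpha_i\ne0$ off $J$. There are two choices for each $s_i$ with $i\in J$, which gives $4^{|J|}$ solutions.

These solutions are nondegenerate. The linearized first equation gives $\delta s_i=0$ off $J$ and $\delta g_i=0$ on $J$. The second gives $\delta\gamma=0$ and $\delta\lambda_J=0$, and hence $\delta s=0$.

It remains to show that no solution escapes to infinity as the parameters approach this point. Pass to a subsequence on which each $g_i$ converges in $\mathbb P^1$. The set $J=\{i:g_i^2\to-\alpha_i\}$ is again independent. For $i\notin J$, Eq. (B1) gives

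$$|s_i|=o(1)\,\frac{1+|s|}{1+|g_i|},\qquad\lambda_i=o(1+|s|^2).$$

Since $\beta_i^T\gamma$ is bounded on $J$, the second equation gives $|\gamma|+|\lambda_J|=O(1)+o(|s|^2)$. If $|s|\to\infty$, the largest component of $s$ lies in $J$ and has $|\lambda_i|\asymp|s|^2$, a contradiction. So $s$ and $\gamma$ stay bounded, and the count is the generic one. ∎

## APPENDIX C: CORRELATED SCANS

We prove Theorem 4. The upper bound follows from Theorem 1(a) and Proposition 3(b).

For the lower bound, take $(\epsilon,d)$ algebraically independent over the field generated by the coefficients of the family. Since $s_0=0$, Eq. (12) again supplies $\hbar$. App. A gives (S), so we must check (T) and (D).

*Tameness.* Let the possibly complex parameters converge to a point with $t\ne0$ at which all principal minors of $P$ and $Q$ are nonzero. Suppose that $\nabla H_t$ stays bounded while $|x|\to\infty$ and $(s,g)/|x|\to(\hat s,\hat g)\neq0$. With $r_i=d_i-g_is_i$,

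$$(Ps)_i=g_ir_i+O(1),\qquad(Qg)_i/t=s_ir_i+O(1).$$

If $\hat s_i\ne0$, the second equation gives $r_i=O(1)$. Then $g_i\to0$, and the first gives $(P\hat s)_i=0$. The principal submatrix of $P$ on the support of $\hat s$ thus annihilates $\hat s$, so $\hat s=0$. Likewise $\hat g=0$, a contradiction.

This proves (T). It also shows that the number of fixed points, with multiplicity, is constant on this parameter set. Their monodromy group $\Pi$ in the variables $(\epsilon,d)$, at $t=1$, is a subgroup of the Galois group in (D).

*One pixel.* At $\epsilon=0$, rescaling brings each pixel Hamiltonian to the form

$$\tfrac12(d-gs)^2+\tfrac\alpha2s^2+\tfrac12(g-1)^2,\qquad\alpha>0.$$

With $r=d-gs$ and $w=\alpha-r^2$, its fixed points are given by

$$s=\frac rw,\qquad g=\frac\alpha w,\qquad d=\psi(r)=r+\frac{\alpha r}{w^2}.\tag{C1}$$

The odd rational function $\psi$ has degree five, so its monodromy is transitive on five points. Its derivative is $(w^3-3\alpha w+4\alpha^2)/w^3$, which has six zeros in $r$, with multiplicity.

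None of these zeros lies over $d=0$, because $\psi$ has five distinct zeros. The finite critical values therefore come in pairs $\pm d$, and one representative from each pair gives total ramification three. Some local monodromy is thus an odd permutation. A transitive subgroup of $S_5$ containing an odd permutation has order $20$ or $120$ and is doubly transitive.

The cubic in $w$ has a simple negative root. Hence $\psi$ has a real nondegenerate critical point $r_*>0$. The vector $(v_s,v_g)=\partial_r(s,g)$ at $r_*$ is a null vector of the pixel Hessian. By Eq. (C1), both its entries are nonzero.

*Coupling the pixels.* At $\epsilon=0$ and generic $d$ there are $5^p$ nondegenerate fixed points. Each is a word whose $i$th letter is one of the five roots at pixel $i$. The functions $s$ and $(g-1)^2$ have degrees two and four in $r$. So neither $s_i$ nor $q$ is constant on the words. These properties persist for generic $\epsilon$.

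The group $\Pi$ contains the product of the one-pixel groups. All ordered pairs of words that differ on exactly the same set $J\neq\emptyset$ therefore lie in one orbit. If $J$ is not the full set, choose $j\notin J$ adjacent to some $i\in J$. It suffices to show that the same orbit contains a pair differing on $J\cup\{j\}$.

Freeze the other data and let $d_j$ range over a small disk around the critical value belonging to $r_*$. Let $c$ be a word on the remaining pixels. By the implicit function theorem, with $r_j$ as coordinate, the fixed points near $(c,r_*)$ form a double cover of the disk for small $\epsilon$. It has a single branch point $d_c(\epsilon)$, which is holomorphic in $\epsilon$.

Differentiate $\nabla H=0$ along the ramification point at $\epsilon=0$, and contract with the null vector at pixel $j$. In the original variables this gives

$$\begin{aligned}a\,d_c'(0)&=b+\sum_{l\ne j}\phi_l(c_l),\\\phi_l&=v_s\,\partial_\epsilon P_{jl}\,s_l+v_g\,\partial_\epsilon Q_{jl}\,g_l,\end{aligned}\tag{C2}$$

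where $a$ and $b$ do not depend on $c$.

Since $i$ and $j$ are adjacent, $\phi_i$ is a nonconstant rational function of $r_i$ of degree at most two. It cannot be constant on five points. Choose words $c,c'$ that differ exactly on $J$, with $\phi_i(c_i)\ne\phi_i(c_i')$. After exchanging $c_i$ and $c_i'$ if necessary, their sums in Eq. (C2) differ. Hence $d_c(\epsilon)\ne d_{c'}(\epsilon)$ for small $\epsilon\ne0$.

Complete $c$ and $c'$ by the same letter near $r_*$ at pixel $j$. A loop of $d_j$ around $d_{c'}(\epsilon)$ alone fixes the first word and changes only the $j$th letter of the second. The resulting pair differs on $J\cup\{j\}$.

Thus $\Pi$ is doubly transitive and (D) holds. Proposition 2 completes the proof. ∎

## References

[1] S. Dorn, T. A. Enßlin, M. Greiner, M. Selig, and V. Boehm, *Signal inference with unknown response: Calibration-uncertainty renormalized estimator*, arXiv:1410.6289.

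[2] T. A. Enßlin and M. Frommert, Phys. Rev. D **83**, 105014 (2011).

[3] H. Nakayama et al., Adv. Appl. Math. **47**, 639 (2011).

[4] T. Iori and T. Ohtsuka, arXiv:2103.00675.

[5] R. N. Lee and A. A. Pomeransky, JHEP **11** (2013) 165.

[6] S. Weinzierl, Phys. Lett. B **805**, 135449 (2020).

[7] F. Gasparotto, A. Rapakoulias, and S. Weinzierl, arXiv:2210.16052.

[8] C. Sabbah, *Hypergeometric periods for a tame polynomial*, Port. Math. **63**, 173 (2006), arXiv:math/9805077, Secs. 8–10.

[9] N. M. Katz, *Exponential Sums and Differential Equations* (Princeton University Press, 1990).

[10] J. Fresán and P. Jossen, arXiv:2012.11005.

[11] N. M. Katz, Bull. Soc. Math. France **110**, 203 (1982).

[12] J. Harris, Duke Math. J. **46**, 685 (1979).

[13] J. Ax, Ann. of Math. **93**, 252 (1971).

[14] M. Rosenlicht, Pacific J. Math. **65**, 485 (1976).

[15] R. Jaoui and J. Kirby, arXiv:2510.26248.

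[16] S. A. Broughton, Invent. Math. **92**, 217 (1988).

[17] A. Némethi and C. Sabbah, *Semicontinuity of the spectrum at infinity*, arXiv:math/9805086.

[18] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations* (Springer, 2003).

[19] S. von Kowalevsky, J. Reine Angew. Math. **80**, 1 (1875).

[20] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995), Sec. 5.1.
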